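# The graphs on which herded Gibbs sampling converges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Herded Gibbs sampling replaces the random draws of the Gibbs sampler by accumulators and thresholds. Its convergence on sparse graphs has been open since 2013. We settle the question for binary models on connected graphs. The sampler converges for almost every model if and only if the graph is complete multipartite and each part is scanned consecutively. In every other case, an open set of models has an error floor that no initialization removes. The same criterion, read cyclically, governs the single-site marginals. On a cycle of five variables, the error in a marginal can be arbitrarily close to 1.

## 1 Introduction

Gibbs sampling is a basic tool for inference in graphical models, and its error after $T$ sweeps is of order $T^{-1/2}$. Herding (Welling, 2009) matches prescribed moments at the faster rate $1/T$, without randomness. Bornn et al. (2013) combined the two in *herded Gibbs sampling*, and reported better results than Gibbs sampling on grids and chains.

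Formally, let $G$ be a graph on $\{1,\dots,d\}$ and consider the Markov random field

$$\pi_\theta(x)\propto\exp\Big(\sum_{C}\theta_C\prod_{i\in C}x_i\Big),\qquad x\in\{0,1\}^d .$$

The sum runs either over all nonempty cliques of $G$, or over vertices and edges only (Ising models). Our results hold for both parameter spaces, and "almost every" refers to Lebesgue measure.

A *context* of vertex $i$ is a configuration $y$ of its neighbourhood $\mathcal N(i)$. We write $p_{i,y}=\pi_\theta(x_i=1\mid x_{\mathcal N(i)}=y)$. Algorithm 1 keeps one weight for each vertex and context.

> **Algorithm 1: Herded Gibbs sampling.**
> **Input:** a state $x$ and weights $\omega_{i,y}\in(p_{i,y}-1,\,p_{i,y}]$.
> In sweep $k=1,2,\dots$, do the following for $i=1,\dots,d$:
> 1. $y\gets x_{\mathcal N(i)}$;
> 2. $x_i\gets \mathbb 1\{\omega_{i,y}>0\}$;
> 3. $\omega_{i,y}\gets\omega_{i,y}+p_{i,y}-x_i$.
>
> At the end of the sweep, record the sample $x^k\gets x$.

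Let $\nu_T$ be the empirical law of $x^1,\dots,x^T$. Bornn et al. proved that $\nu_T\to\pi_\theta$ on complete graphs, and on empty graphs under a rational independence condition. They mention examples that do not appear to converge, and they leave open the exact conditions for convergence on sparse graphs.

On a complete graph the algorithm is a rotor walk in the sense of Holroyd and Propp (2010). Bach et al. (2012) observed that herding can fail when probabilities are rationally related, which concerns only a null set of parameters. Yamashita and Suzuki (2019) decomposed the error of herded Gibbs, studied numerically the bias caused by sharing weights between states, and proposed variants that reduce it. To our knowledge, no earlier work determines the graphs on which Algorithm 1 converges.

In this work we determine them, together with the admissible scan orders. We begin by putting the algorithm in a form suited to counting arguments.

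## 2 Error-feedback abstraction of Bornn et al. (2013)

Fix a pair $(i,y)$, and set $p=p_{i,y}$ and $e=\omega_{i,y}+1-p\in(0,1]$. Each visit to this pair executes Algorithm 2. This is the quantizer-and-residual form of error feedback (Karimireddy et al., 2019), used for Boolean threshold rules by Leconte (2024).

> **Algorithm 2: One visit to an accumulator of rate $p$.**
> 1. $x\gets\mathbb 1\{e+p>1\}$;
> 2. $e\gets e+p-x$.

The accumulator *fires* when it outputs 1. Its residual $e$ stays in $(0,1]$, and lies in $(0,p]$ just after a firing. Starting from $e$, it fires $\lceil e+np\rceil-1$ times in $n$ visits. This gives three properties.

- **(E1)** In any $n$ consecutive visits, the number of firings differs from $np$ by less than $1$.
- **(E2)** If these visits start just after a firing and end with a firing, the difference is less than $p$.
- **(E3)** If $D$ and $Dp$ are integers, the residual and the outputs have period $D$. For $p=1/D$, exactly every $D$-th output is 1. For $p=1-1/D$, exactly every $D$-th output is 0.

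A *table* is any family of rates $p_{i,y}\in[0,1]$. A *run* of a table is a trajectory of Algorithm 1 with these rates, from an arbitrary state and arbitrary residuals.

A run depends on the scan order only through which endpoint of each edge comes first. Also, replacing $x_1^k$ by $x_1^{k+1}$ turns a run for the order $(1,\dots,d)$ into a run for the order $(2,\dots,d,1)$. Thus *rotating* the order changes each single-site count by $O(1)$.

## 3 Convergence analysis

### 3.1 Preliminaries

The criterion involves three conditions on the graph and the scan order.

**A.1 (Multipartite graph).** The vertices can be partitioned so that two vertices are adjacent exactly when they lie in different parts.

**A.2 (Consecutive scan).** Each part is an interval of the scan order.

**A.3 (Cyclically consecutive scan).** A.2 holds after some rotation of the scan order.

**Theorem 3.1.** *Let $G$ be connected, with a fixed scan order. Under A.1, let $m$ be the size of the largest part.*

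1. *If A.1 and A.2 hold, then for almost every $\theta$ and every initialization,*
$$\|\nu_T-\pi_\theta\|_1=O\big((\log T)^{m+2}/T\big).$$
2. *Otherwise there are an event $E$, a constant $c>0$ and a nonempty open set of parameters $\theta$ on which, for every initialization,*
$$\limsup_{T\to\infty}\nu_T(E)\le\pi_\theta(E)-c. \tag{1}$$
3. *If A.1 and A.3 hold, all single-site marginals converge as in part 1. Otherwise part 2 holds with an event $E=\{x_i=1\}$.*

**Theorem 3.2.** *There are a scan order and a vertex $z$ of the 5-cycle with the following property. For every $\epsilon>0$, a nonempty open set of Ising models satisfies $\pi_\theta(x_z=1)>1-\epsilon$, while $\limsup_T\nu_T(x_z=1)<\epsilon$ for every initialization.*

**Remark 3.3.** A graph with maximum degree $\Delta\ge1$ that satisfies A.1 has at most $2\Delta$ vertices. The only trees that satisfy A.1 are stars. Hence, under every scan order, the marginals fail to converge to the right values for an open set of models on any chain with at least four vertices, and on any grid of size at least $2\times3$.

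**Remark 3.4.** The order matters. On a path with three vertices, the joint law converges for almost every model if the centre is scanned first or last, but not if it is scanned second. On the 4-cycle, the checkerboard order converges, whereas scanning around the cycle can bias a marginal.

**Remark 3.5.** Theorem 3.1 classifies graphs and scan orders. It does not decide each individual model on a graph that fails the criterion, and our examples use strong couplings. On a disconnected graph it applies to each component. We do not treat correlations between components.

Our first lemma turns one exactly tuned example into an open set of examples on any larger graph.

**Lemma 3.6.** *Let $H$ be an induced subgraph of $G$ with the inherited order. Let $p^\circ$ be a rational table on $H$, and let $E$ be an event that depends only on $H$. Suppose that there are $c,C\ge0$ such that, for all $T$, every run of $p^\circ$ has at most $cT+C$ of its first $T$ samples in $E$.*

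*Then for every $c'>c$ there is $\kappa>0$ such that $\limsup_T\nu_T(E)\le c'$ for every run of every table $p$ on $G$ satisfying:*

- *$p_{i,y}\le\kappa$ for all $i\notin H$ and all $y$;*
- *$|p_{i,y}-p^\circ_{i,y}|\le\kappa$ for all $i\in H$ and all $y$ that vanish outside $H$.*

*Proof.* Let $D$ be a common denominator of the entries of $p^\circ$. Consider an accumulator covered by the second condition, with rate $p$, reference rate $p^\circ$ and initial residual $e$. Put

$$r_n=\lceil De+nD(p-p^\circ)\rceil,\qquad\text{so that}\qquad\lceil e+np\rceil=\lceil r_n/D+np^\circ\rceil .$$

The sequence $r_n$ is monotone and changes at most $D\kappa n+1$ times in $n$ visits. While it is constant, the outputs are those of an accumulator of rate $p^\circ$.

Call a sweep *bad* if one of these sequences changes during it, or if a vertex outside $H$ equals 1 at its start or end. By (E1), the number $B$ of bad sweeps up to time $T$ is at most $d(D+2)\kappa T+O(1)$. Between bad sweeps, the coordinates in $H$ form a run of $p^\circ$. Therefore $T\nu_T(E)\le cT+(B+1)C+B$, and it suffices to take $\kappa$ small. ∎

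We will also use an elementary fact, proved by splitting a sequence into its increasing stretches.

- **(R)** Suppose an integer sequence increases strictly at all but $B$ steps, and its positive increments sum to at most $L$. Then it visits a given residue class modulo $Q$ at most $B+1+L/Q$ times.

**Three tuned models.** We use variables $v,t,s,u$, scanned in this order, on the following graphs. In each case $a=1/(q-1)$.

| Graph | $q$ | $\ell$ | $\lambda$ | $b$ |
|---|---|---|---|---|
| $H_3$: the path $u-v-s$ (read $t\equiv0$) | $2$ | $1$ | $1$ | $1.001$ |
| $H_4$: the path $u-v-s-t$ | $20$ | an integer $\ge1000$ | $1$ | $\frac{1+a}{q\lambda-1}$ |
| The paw: $H_4$ with the edge $vt$ added | $20$ | an integer $\ge1000$ | $1-\frac1\ell$ | $\frac{1+a}{q\lambda-1}$ |

Let $M$ be a large integer. From now on, constants in $O(\cdot)$ may depend on $q,\ell,b$, but not on $M$, the run or the time interval. Let $\pi^\circ$ be proportional to

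$$(M^3-1)^{-v}\,\alpha_v^{\,u}\,\sigma_v^{\,s}\,(\ell-1)^t\,\mathbb 1\{t\le s\}, \tag{2}$$

where $\alpha_0=1/(M^2-1)$, $\alpha_1=a$, $\sigma_0=1/M^2$ and $\sigma_1=b/\ell$. Direct summation gives

$$M^3\pi^\circ(v=1)=(1+a)(1+b)+O(1/M),\qquad M^3\pi^\circ(u=s=1)=ab+O(1/M). \tag{3}$$

We *soften* the constraint by replacing $\mathbb 1\{t\le s\}$ with $\xi^{t(1-s)}$, which yields an Ising model. As $\xi\to0$, its law tends to $\pi^\circ$ and its table tends to the following rational table $p^\circ$.

| Vertex | Rates |
|---|---|
| $u$ | $1/M^2$ if $v=0$; $\;1/q$ if $v=1$ |
| $s$ | $1/(M^2+1)$ if $v=t=0$; $\;b/(b+\ell)$ if $v=1,t=0$; $\;1$ if $t=1$ |
| $t$ | $0$ if $s=0$; $\;1-1/\ell$ if $s=1$ |
| $v$ | $\beta_{us}$ |

Here

$$\beta_{00}=M^{-3},\quad\beta_{10}=\frac aM+O(M^{-2}),\quad\beta_{01}=\frac b{\ell M}+O(M^{-2}),\quad\beta_{11}=1-O(1/M).$$

In the paw, the extra edge changes no rate, but it doubles the accumulators of $v$ and $t$.

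Write $v_k,t_k,s_k,u_k$ for the values after sweep $k$. We use the following terms.

- Sweep $k$ is *active* if $v_k=1$ and *idle* otherwise. Its *input* is $(u_{k-1},s_{k-1})$. It is a *coincidence* if $u_k=s_k=1$.
- A *main firing* is an active sweep with input $01$. In the paw we also require $t_{k-1}=1$. Thus all main firings come from one accumulator.
- A *pulse* starts at a sweep with $s=1,t=0$ and continues as long as $t=1$. Pulses partition the sweeps with $s=1$, the first pulse possibly being truncated. By (E3), applied to the at most two accumulators of $t$ with $s=1$, a pulse has at most $2\ell-1$ sweeps.
- A pulse is *close* if it starts at an idle sweep, and $u=1$ at that sweep or at one of the next $2\ell-1$ idle sweeps.

For an interval of sweeps $I\subset\{2,3,\dots\}$, put $\tau=|I|/M^3$ and define these counts within $I$.

| Symbol | Number of |
|---|---|
| $n$ | active sweeps |
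| $V_c$, $N_c$ | sweeps with input $c$, and active sweeps with input $c$ |
| $Z$, $K$ | coincidences, and idle coincidences |
| $F$, $F_1$ | pulse starts, and active pulse starts |

The next lemma shows that the inputs $00$, $10$ and $01$ activate $v$ like three nearly exact clocks.

**Lemma 3.7.** *For large $M$, every run of each tuned model satisfies the following on every interval $I$, with $\varepsilon=O((1+\tau)/M)$.*

1. *$n$ and $Z$ are $O(1+\tau)$.*
2. *$|N_{00}-\tau|\le1+\varepsilon$, $\;|N_{10}-a\tau|\le1+\varepsilon$, $\;|N_{01}-b\tau|\le2+\varepsilon$ and $|N_{11}-V_{11}|\le2+\varepsilon$.*
3. *At most $b\tau/\ell+1+\varepsilon$ active sweeps with input $01$ are not main firings. If $I=(k,k']$, where $k$ and $k'$ are main firings, then the number of main firings in $I$ is within $\varepsilon$ of $\lambda b\tau$.*
4. *At most $O(1+\tau/M)$ close pulses start in $I$. Moreover $F_1\le bn/\ell+1$ and $K\le\mathbb 1\{\ell>1\}F_1+O(1+\tau/M)$.*

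*Proof.* Let $n_u$ and $n_s$ count the sweeps of $I$ with $u=1$ and with $s=1$. By (E1),

$$n_u=M\tau+O(1+n),\qquad F\le M\tau+n+O(1),\qquad F_1\le bn/\ell+1 .$$

There are $n_s-F$ sweeps with $t=1$. Applying (E1) to $t$ gives $n_s-F=(1-1/\ell)n_s+O(1)$, so $n_s=\ell F+O(1)$. The number of sweeps with $v=t=0$ lies between $|I|-n-n_s$ and $|I|$. Applying (E1) to $s$ then gives

$$F=M\tau+O(1+n+\tau),\qquad n_s=\ell M\tau+O(1+n+\tau). \tag{4}$$

Number the idle sweeps consecutively. Those with $u=1$ form one residue class modulo $M^2$. Let $r_j$ be the index of the $j$-th idle pulse start in $I$. By (E3), $r_{j+1}-r_j$ equals $M^2+1$ plus the number of intervening idle sweeps with $t=1$. Hence $r_j-jM^2$ increases strictly, by at most $n_s$ in total. A close pulse requires $r_j$ to lie in one of $2\ell$ classes modulo $M^2$. By (R), the number of close pulses is at most

$$2\ell(1+n_s/M^2)=O(1+(n+\tau)/M).$$

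A pulse contains at most one idle coincidence, because $2\ell<M^2$. A pulse that contains one is close, or started before $I$, or started at an active sweep. The last case requires $\ell>1$. Therefore

$$K\le\mathbb 1\{\ell>1\}F_1+O(1+(n+\tau)/M).$$

We have $q\ge2$, and $b/\ell\le1/4$ whenever $\ell>1$. It follows that

$$Z\le K+n/q+1\le\tfrac34n+O(1+(n+\tau)/M). \tag{5}$$

Up to an error of one, $V_{11}=Z$, $V_{10}=n_u-Z$ and $V_{01}=n_s-Z$. The remaining sweeps have input $00$. By (4) and (5), the products $\beta_{00}V_{00}$, $\beta_{10}V_{10}$ and $\beta_{01}V_{01}$ equal $\tau$, $a\tau$ and $b\tau$, up to $O((1+n+\tau)/M)$.

Since $t_{k-1}\le s_{k-1}$, each of the inputs $00$ and $10$ uses one accumulator of $v$. Each other input uses at most two. Summing (E1) over the inputs and using $N_{11}\le Z+1$, we obtain

$$n\le\tfrac34n+O(1+\tau)+O(n/M).$$

This proves part 1 for large $M$. Parts 2 and 4 follow by substitution.

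The accumulator of the main firings is visited $\lambda\ell M\tau+O(1+\tau)$ times. In the paw, the other accumulator with input $01$ is visited at most $F+1$ times. Applying (E2) to the former and (E1) to the latter gives part 3. ∎

On $H_4$ and the paw, main firings recur about every 20 active sweeps, which is the period of $u$. Each coincidence inserts an extra active sweep and pushes the two patterns apart. The next lemma shows that this suppresses almost all coincidences.

**Lemma 3.8.** *On $H_4$ and on the paw, for large $M$, every run and every interval satisfy*

$$Z\le\frac{16b}\ell\,\tau+O(1),\qquad n\le\Big(1+a+b+\frac{ab}2\Big)\tau+O(1).$$

*Proof.* Assume first that $\tau\le\sqrt M$. Let $k_0<k_1<\cdots$ be the main firings in $I$, and put $I_j=(k_0,k_j]$. Our choice of $b$ gives $1+a+b=20\lambda b$. By parts 2 and 3 of Lemma 3.7,

$$|n(I_j)-20j-V_{11}(I_j)|\le6+O(M^{-1/2}).$$

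The left side is an integer, so it is at most 6 for large $M$.

By (E3), $u_{k_j}=1$ exactly when $n(I_j)$ lies in a fixed class modulo 20. In that case $V_{11}(I_j)$ lies in one of 13 fixed classes. If $k_j$ is a coincidence, then sweep $k_j+1$ has input $11$, so $V_{11}(I_{j'})>V_{11}(I_j)$ for all $j'>j$. All these values lie in $[0,Z]$. Hence at most $13(Z/20+1)$ main firings are coincidences.

Every other coincidence $k\in I$ is of one of four kinds.

- It is idle. There are $K$ of these.
- It is active with $t_k=0$. There are at most $F_1$ of these.
- It is active with input $11$. Then sweep $k-1$ is an idle coincidence, since $u$ cannot fire in two successive active sweeps. There are at most $K+1$ of these.
- It is active with input $01$, and is not a main firing. There are at most $b\tau/\ell+O(1)$ of these.

The list is exhaustive because $t_k=1$ implies $s_{k-1}=1$. Lemma 3.7 also gives $K\le F_1+O(1)$, $F_1\le bn/\ell+1$ and $n\le(1+a+b)\tau+Z+O(1)$. Therefore

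$$Z\le\frac{13}{20}Z+\frac{3b}\ell\big((1+a+b)\tau+Z\big)+\frac b\ell\tau+O(1).$$

Since $a,b<0.06$ and $\ell\ge1000$, this gives $Z\le15b\tau/\ell+O(1)$.

A general interval splits into $O(1+\tau/\sqrt M)$ intervals of the above kind. Summing proves the first claim for large $M$. The second follows from part 2 of Lemma 3.7, because $16/\ell<a/2$. ∎

On $H_3$ the bias appears only when $s$ and $u$ are read on opposite sides of an update of $v$.

**Lemma 3.9.** *On $H_3$, for large $M$, every run and every interval satisfy*

$$\#\{k\in I:\ s_{k-1}=u_k=1\}\le0.7\,\tau+O(1).$$

*Proof.* Write $R$ for any quantity that is $O(1+\tau/M)$.

*Active sweeps.* Along the active sweeps, $u$ alternates, while $s$ has rate $1001/2001$ and period 2001. These periods are coprime, so any 4002 successive active sweeps contain exactly 1001 coincidences. Lemma 3.7 gives $K=R$ and

$$n=3.001\,\tau+\tfrac{1001}{4002}\,n+R,\qquad\text{hence}\qquad n=4.002\,\tau+R .$$

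Call an active sweep *plain* if its input is $00$ or $10$. Call an active sweep *irregular* in any of the following cases.

- (a) Its input is $11$ and the preceding sweep is idle.
- (b) It is a coincidence and the following sweep is idle.
- (c) It has the same value of $s$ as the next active sweep.
- (d) It is a main firing, and the number of plain sweeps before the next main firing is not two.

By Lemma 3.7, cases (a) and (b) occur $R$ times. An accumulator of rate $1001/2001$ never outputs two successive zeros, so it repeats an output once per period. Thus (c) occurs $0.002\,\tau+R$ times.

For (d), part 3 of Lemma 3.7 shows that successive main firings are $(1/1.001+O(1/M))M^3$ sweeps apart. By part 2, for large $M$, each plain input is active at most once between them. An interval without a main firing contains $O(1)$ active sweeps, by parts 1 and 2. So (d) occurs at most

$$2N_{01}-N_{00}-N_{10}+O(1)=0.002\,\tau+R$$

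times. In total there are at most $0.004\,\tau+R$ irregular sweeps.

Call an active sweep $k$ a *hit* if $s_{k-1}=u_k=1$. Number the active sweeps consecutively. We claim that if $i$ is a hit and none of $i,\dots,i+4$ is irregular, then the next hit is at least $i+6$.

Suppose otherwise. Since $u$ alternates, the next hit is $i+2$ or $i+4$. Neither hit has input $11$, by (a) and alternation, so both are main firings. By (d), the second is $i+4$, there is no main firing between them, and exactly two of $i+1,i+2,i+3$ are plain. Exactly one of these three therefore has input $11$.

By (c), $s$ alternates on this stretch. If $s=1$ at $i$, then $i$ and $i+2$ are coincidences, and by (b) both $i+1$ and $i+3$ have input $11$. If $s=0$ at $i$, then none of $i,i+1,i+2$ is a coincidence, and by (a) none of $i+1,i+2,i+3$ has input $11$. Both cases are contradictory, which proves the claim.

The number of hits is thus at most

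$$n/6+5\cdot0.004\,\tau+R=0.687\,\tau+R .$$

*Idle sweeps.* Let $k$ be idle with $s_{k-1}=u_k=1$. Except for at most one such $k$, the previous idle sweep $k'$ lies in $I$. If $s_{k'}=1$, a close pulse starts at $k'$, and this happens $R$ times. Otherwise $k'<k-1$ and $u_{k'}=0$. Then $k'+1$ is active with input $00$, and the number of idle sweeps before it lies in a fixed class modulo $M^2$.

Let $k_1<k_2<\cdots$ be the active sweeps of $I$ with input $00$, and let $\rho_j$ count the idle sweeps before $k_j$. By (E3), exactly $M^3$ sweeps of $[k_j,k_{j+1})$ end with $u=s=0$. Hence

$$\rho_{j+1}-\rho_j=M^3+g_j-h_j,$$

where $g_j$ counts the idle sweeps of this interval with $(u,s)\ne(0,0)$, and $h_j$ counts its active sweeps with $(u,s)=(0,0)$.

If $h_j\le M/2$, the interval has at least $(M-1)M^2$ idle sweeps, so $g_j\ge M-1>h_j$. Thus $\rho_j-jM^3$ increases strictly at all but $2n/M$ steps. Its positive increments sum to at most $n_u+n_s=O(1+M\tau)$. By (R), it visits the fixed class modulo $M^2$ only $R$ times.

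Adding the active and idle contributions proves the lemma for large $M$. ∎

### 3.2 Proof of Theorem 3.1

*Convergence.* Assume A.1 and A.2, and let $B_1,\dots,B_r$ be the parts in scan order. In a given sweep, all vertices of $B_j$ see the same context $y$, namely the configuration outside $B_j$. Their accumulators for $y$ are therefore always visited together. At each visit, the vector of residuals is translated modulo 1 by $(p_{i,y})_{i\in B_j}$. A given output $x_{B_j}$ occurs when this vector lies in a box, whose volume is $\pi_\theta(x_{B_j}\mid y)$ by conditional independence.

We use a theorem of Schmidt (1964). For almost every $\alpha\in[0,1]^h$ and every $\eta>0$, the number of points $\alpha,2\alpha,\dots,N\alpha$ modulo 1 in a box differs from $N$ times its volume by $O((\log N)^{h+1+\eta})$, uniformly over boxes. A translated box is a union of at most $2^h$ boxes modulo 1, so the bound is uniform in the starting point.

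With the other parameters fixed, the map $(\theta_{\{i\}})_{i\in B_j}\mapsto(p_{i,y})_{i\in B_j}$ is a diffeomorphism onto $(0,1)^{B_j}$. By Fubini's theorem, Schmidt's bound holds for all pairs $(j,y)$, for almost every $\theta$.

Let $P_j$ be the Markov kernel that resamples $B_j$ from its conditional law. Let $\mu_j$ be the empirical law, over $T$ sweeps, of the state just after $B_j$ is updated. Let $\mu_0$ be that of the state at the start of a sweep. We have shown that

$$\|\mu_j-\mu_{j-1}P_j\|_1=O\big((\log T)^{m+2}/T\big).$$

Also $\mu_r=\nu_T$ and $\|\mu_r-\mu_0\|_1\le2/T$. With $P=P_1\cdots P_r$, it follows that $\|\nu_T-\nu_TP\|_1=O((\log T)^{m+2}/T)$.

We finish by comparison with the Gibbs chain, as Bornn et al. do for complete graphs. The kernel $P$ preserves $\pi_\theta$ and has positive entries, so it contracts $\ell_1$ distances between laws by a factor $\gamma<1$. Therefore

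$$\|\nu_T-\pi_\theta\|_1\le\frac{\|\nu_T-\nu_TP\|_1}{1-\gamma}.$$

This proves part 1. Rotating the order proves the first statement of part 3.

*From a tuned model to an open set.* Suppose that $G$ contains an induced copy $H$ of one of our three graphs, and that the hypothesis of Lemma 3.6 holds with some $c<\pi^\circ(E)$. Put the softened weights (2) on $H$. Give each other vertex the weight $\delta^{x_i}$ and each other edge zero coupling.

As $\xi,\delta\to0$, the probability of $E$ tends to $\pi^\circ(E)$, and the table eventually satisfies the conditions of Lemma 3.6 strictly. Fix such small $\xi$ and $\delta$. Since $\pi_\theta$ and its table are continuous in $\theta$, inequality (1) holds on a neighbourhood of this Ising model, for some positive constant.

*Failure when A.1 fails.* In this case non-adjacency is not transitive, so some vertex is adjacent to neither endpoint of some edge $st$. Since $G$ is connected, there is a vertex $u$ at distance exactly 2 from $\{s,t\}$. Let $v$ be a neighbour of $u$ that is adjacent to $s$, exchanging $s$ and $t$ if necessary. These four vertices induce $H_4$ or the paw.

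We reduce the inherited order to $(v,t,s,u)$. First rotate it so that $v$ comes first; the position of $u$ is then irrelevant. In the paw, $s$ and $t$ are symmetric, so we name them with $t$ before $s$. In $H_4$, if the leaf $t$ comes after $s$, we replace $t_k$ by $t_{k-1}$ and discard the first sweep. This gives a run with $t$ before $s$. These operations change the number of sweeps with $v=1$ by $O(1)$.

Take $\ell=1000$ and $M$ large. By Lemma 3.8, the hypothesis of Lemma 3.6 holds for $E=\{x_v=1\}$ with $c=(1+a+b+ab/2)M^{-3}$. By (3), $c<\pi^\circ(E)$. This proves parts 2 and 3 when A.1 fails.

*Failure when A.1 holds and A.2 fails.* There are vertices $s<v<u$ with $s,u$ in one part and $v$ in another. They induce $H_3$. After rotating their order so that $v$ comes first, the $k$-th sample becomes $(s_{k-1},v_k,u_k)$. By Lemma 3.9, the hypothesis of Lemma 3.6 holds for $E=\{x_s=x_u=1\}$ with $c=0.7M^{-3}$. By (3), $\pi^\circ(E)=(1.001+O(1/M))M^{-3}>c$. This completes part 2.

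*Failure of a marginal when A.1 holds and A.3 fails.* Some part is not an arc of the cyclic order. After a rotation, there are vertices $s<v<u<z$ with $s,u$ in that part and $v,z$ outside it. In particular, $z$ is adjacent to $s$ and $u$.

Use the preceding construction on $s,v,u$, but give $z$ the weight $(\delta\Lambda^{x_s+x_u})^{x_z}$, where $\Lambda=10M^3$. Lemma 3.6 still applies as $\delta\to0$. For small $\delta$, on a neighbourhood of this model,

$$\limsup_T\nu_T(E)\le0.75M^{-3},\qquad\pi_\theta(E)\ge0.99M^{-3}.$$

We may also require that $p_{z,y}\in[0.99\,\delta\Lambda^2,\,1.01\,\delta\Lambda^2]$ when $y_s=y_u=1$, and that $p_{z,y}\le1.01\,\delta\Lambda$ otherwise. The vertex $z$ sees the values of $s$ and $u$ recorded in the same sweep. Summing (E1) over its contexts gives

$$\limsup_T\nu_T(x_z=1)\le1.01\,\delta\big(0.75\Lambda^2M^{-3}+\Lambda\big)<0.86\,\delta\Lambda^2M^{-3}.$$

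On the other hand, $\pi_\theta(x_z=1)\ge0.98\,\delta\Lambda^2M^{-3}$. This completes part 3. ∎

### 3.3 Proof of Theorem 3.2

We attach to $H_4$ a heavy state that can be entered only through a coincidence. Take $\ell=j^2$ for a large integer $j$. On $H_4$ we have $a=1/19$ and $b=20/361$, and

$$\beta_{11}=\frac{20M^2(M+1)}D,\qquad D=20M^2(M+1)+6859\,\ell\,(M^2+M+1).$$

Put $W=jD=20jM^3(1+O(1/M))$. Add a vertex $z$, adjacent to $u$ and $t$ and scanned last. The graph is now a 5-cycle. Multiply (2) by $W^z\,\mathbb 1\{z\le u\}\mathbb 1\{z\le t\}$. By (3), for large $M$, the odds of $z=1$ are

$$W\pi^\circ(u=t=1)=20j\,ab\,(1-1/\ell)(1+O(1/M))\ge j/20 . \tag{6}$$

Soften the three constraints with the same $\xi$ and let $\xi\to0$. The limiting table is rational, and it agrees with that of $H_4$ in contexts with $z=0$. The rate of $z$ is $W/(W+1)$ when $u=t=1$, and zero otherwise.

Consider a run of this table after its first sweep. If $z_k=1$, then $u_k=t_k=s_k=1$, and these three variables remain 1 in sweep $k+1$. Call that sweep *frozen*. Among the accumulators of $v,t,s,u$, it changes only the residual of the one with rate $\beta_{11}$.

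By (E3), each maximal string of sweeps with $z=1$ has length at most $W$, and each string after the first has length exactly $W$. Since $D$ divides $W$, a string of $W$ frozen sweeps restores that residual. The old value of $v$ is never read, because $v$ is updated first. Deleting the frozen sweeps therefore leaves at most two runs of the table on $H_4$.

Apart from possibly the first, each string with $z=1$ starts at a coincidence of one of these runs. By Lemma 3.8, for large $M$, the number of samples with $z=1$ up to time $T$ is at most

$$W\Big(\frac{16b}{\ell}\cdot\frac T{M^3}+O(1)\Big)\le\frac{18}j\,T+O(W).$$

Lemma 3.6, with $H=G$, gives $\limsup_T\nu_T(x_z=1)\le19/j$ on a neighbourhood of the softened model, for small $\xi$. By (6), we may also require $\pi_\theta(x_z=1)>1-20/j$ there. Taking $j>20/\epsilon$ concludes the proof. ∎

## 4 Conclusion

Error feedback makes herded Gibbs sampling reproduce every local conditional probability. It does not enforce the conditional independence of non-adjacent variables. On a complete multipartite graph with a consecutive scan, such variables share their contexts, and equidistribution on a torus supplies the missing independence for almost every model. On every other connected graph or scan, the accumulators can stay correlated on an open set of models. The resulting error floor persists for every initialization, and it can be arbitrarily close to 1. Guarantees on large sparse graphs must therefore restrict the parameters or modify the algorithm.

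## References

F. Bach, S. Lacoste-Julien and G. Obozinski. On the equivalence between herding and conditional gradient algorithms. *ICML*, 2012.

L. Bornn, Y. Chen, N. de Freitas, M. Eskelin, J. Fang and M. Welling. Herded Gibbs sampling. *ICLR*, 2013. arXiv:1301.4168. Journal version in *JMLR* 17, 2016.

A. E. Holroyd and J. Propp. Rotor walks and Markov chains. In *Algorithmic Probability and Combinatorics*, Contemporary Mathematics 520, 2010.

S. P. Karimireddy, Q. Rebjock, S. U. Stich and M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. *ICML*, 2019.

L. Leconte. Boolean logic as an error feedback mechanism. arXiv preprint, 2024.

W. M. Schmidt. Metrical theorems on fractional parts of sequences. *Transactions of the American Mathematical Society* 110, 1964.

M. Welling. Herding dynamical weights to learn. *ICML*, 2009.

H. Yamashita and H. Suzuki. Convergence analysis of herded-Gibbs-type sampling algorithms: effects of weight sharing. *Statistics and Computing* 29, 2019.
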